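# The Limits of Nonlinear Anchor Regression: A Phase Transition at γ = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor regression trades predictive fit for stability through a parameter $\gamma$. The known rates for its kernel version assume that the population target is smooth, and leave the role of $\gamma$ implicit. We determine what can be achieved when assumptions are placed only on the data. For bounded outcomes, the target is always bounded if $\gamma<2$. If $\gamma>2$ it can be heavy-tailed, and we find the worst tail index exactly. We then obtain the minimax excess risk, up to constants and for every $\gamma>0$, for categorical data and for Hölder densities. If $\delta$ is the minimax rate of least squares, the anchor rate is $\delta$ for $\gamma<2$, is $\delta(\log\delta^{-1}/\log\log\delta^{-1})^2$ for $\gamma=2$, and is $\delta^{\theta_\gamma}$ for $\gamma>2$, where

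$$\sqrt{\gamma-1}\;\max_{x\ge0}\frac{\sinh(\theta_\gamma x)}{\cosh x}=1 .$$

The exponent equals $1/2$ at $\gamma=9$ and tends to zero as $\gamma$ grows.

## 1 Introduction

Predictors are often used in environments that differ from those in which they were trained. Anchor regression (Rothenhäusler et al., 2021) prepares for this by giving weight $\gamma$ to the part of the residual explained by an exogenous variable. It reduces to least squares at $\gamma=1$ and approaches instrumental variable (IV) regression as $\gamma\to\infty$. Choosing $\gamma$ requires knowing how much more data a larger value needs.

Nonlinear versions were proposed by Bühlmann (2020) and by Shi and Xu (2022). The latter introduced kernel anchor regression (KAR) and proved a convergence rate by extending the kernel IV analysis of Singh et al. (2019). Kernel IV theory has since been sharpened (Meunier et al., 2024; Baquet and Van Bever, 2026). All these rates assume that the solution of the population problem is regular. For least squares this is a direct assumption on the data, since the solution is a conditional mean. For anchor regression it is an assumption on the solution of an integral equation. Shi and Xu point out that its parameters depend on $\gamma$ in a way they do not specify.

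We ask whether this assumption can be replaced by assumptions on the data that do not involve $\gamma$. In two standard models, this costs nothing in rate precisely when $\gamma<2$, and we compute the cost for every other $\gamma$. We are not aware of earlier work that identifies this threshold or the exponent beyond it.

The proofs borrow several ideas from analysis. Reducing an $L^p$ estimate for a symmetric Markov operator to a two-point inequality is classical (Liskevich and Perelmuter, 1995; Haase et al., 2016). Our constant is the numerical radius of the quarter-turn of two-dimensional $\ell^p$ (Martín and Merí, 2009). Our extremal example is modelled on the radial eigenfunctions of regular trees, whose $L^p$ spectrum depends on $p$ (Figà-Talamanca and Picardello, 1983). We add an estimate at the critical exponent, which avoids logarithmic losses, and matching statistical upper and lower bounds.

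Section 2 reviews the problem, and Section 3 reformulates it and defines two estimators. Section 4 states the main results. Section 5 relates them to the conditions and the simulation design of Shi and Xu, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### From Least Squares to Anchor Regression

Let $(X,Y,Z)\sim P$ consist of a covariate, an outcome with $|Y|\le1$, and an anchor. Fix $\gamma>0$ and put $\kappa=\gamma-1$. The anchor risk is

$$R_\gamma(h)=\mathbb E\big[(Y-h(X))^2\big]+\kappa\,\mathbb E\big[\mathbb E[Y-h(X)\mid Z]^2\big].\tag{1}$$

It is strongly convex on $L^2(P_X)$. Its minimizer $h_\gamma$, the *target*, is the unique square-integrable solution of

$$h(X)=\mathbb E\big[\,Y+\kappa\,\mathbb E[Y-h(X)\mid Z]\;\big|\;X\big].\tag{2}$$

Write $\|\cdot\|_p$ for the $L^p(P)$ norm, with $\|\cdot\|=\|\cdot\|_2$. Expanding (1) around the target gives

$$\min(1,\gamma)\|h-h_\gamma\|^2\le R_\gamma(h)-R_\gamma(h_\gamma)\le\max(1,\gamma)\|h-h_\gamma\|^2.\tag{3}$$

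The minimax excess risk over a class $\mathcal P$ is

$$\mathcal R_N^\gamma(\mathcal P)=\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E\big[R_\gamma(\hat h)-R_\gamma(h_\gamma)\big],$$

where $\hat h$ ranges over all estimators based on $N$ independent observations. Constants $c,C$, and those implicit in $\asymp$, may depend on $\gamma$ and on the parameters of a Hölder class. They never depend on $P$, on $N$, or on the number of categories.

### Kernel Anchor Regression

KAR works in reproducing kernel Hilbert spaces (RKHS) $\mathcal H_X,\mathcal H_Z$ with bounded kernels. Its objective is (1) when $\mathcal H_Z$ is dense in $L^2(P_Z)$. It first regresses the feature map $\psi(X)$ and the outcome on $Z$. It then runs a ridge regression on $m$ further, transformed observations.

Conditions 1 and 2 of Shi and Xu (2022) impose source conditions of orders $c_1,c_2\in(1,2]$ on $\mathbb E[\psi(X)\mid Z]$ and $\mathbb E[Y\mid Z]$. Their Condition 3 requires the risk to have a minimizer in $\mathcal H_X$, with source order $c_\gamma$ and eigenvalue decay $b_\gamma$. Given enough first-stage data, their Theorem 1 bounds the excess risk by $O_p(m^{-b_\gamma c_\gamma/(b_\gamma c_\gamma+1)})$, the rate of ordinary kernel ridge regression. When $\mathcal H_X$ is dense in $L^2(P_X)$, their Condition 3 forces $h_\gamma$ to be bounded.

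## 3 Anchor Regression as a Coupled System

### 3.1 Normal equations

Let $s=\sqrt{|\kappa|}$. Let $\sigma=1$ if $\gamma\ge1$, and $\sigma=-1$ otherwise. Equation (2) is equivalent to

$$h_\gamma(X)=\mathbb E[Y+\sigma s\,u_\gamma(Z)\mid X],\qquad u_\gamma(Z)=s\,\mathbb E[Y-h_\gamma(X)\mid Z].\tag{4}$$

We identify a pair of functions $w=(f,g)$ with the random vector $(f(X),g(Z))$, and set

$$w_\gamma=(h_\gamma,u_\gamma),\qquad \mathbf y=(Y,0),\qquad J=\begin{pmatrix}1&-\sigma s\\ s&1\end{pmatrix}.$$

Then (4) says that

$$\mathbb E\langle J(w_\gamma-\mathbf y),w\rangle=0\quad\text{for every square-integrable pair }w.\tag{5}$$

For $v\in\mathbb R^2$ we have $|Jv|\le(1+s)|v|$ and $\langle Jv,v\rangle\ge a|v|^2$. Here $a=1$ if $\gamma\ge1$, and $a=1-s>0$ otherwise.

### 3.2 Estimators

**Unsplit KAR.** Suppose $X,Z\in\{1,\dots,d\}$, and use the indicator kernel on both spaces. Let $K_Z=(\mathbf 1\{Z_i=Z_j\})_{i,j\le N}$ and $\mathbf r_h=(Y_i-h(X_i))_{i\le N}$. Define

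$$\hat h=\arg\min_h\ |\mathbf r_h|^2+\kappa\,\mathbf r_h^\top K_Z(K_Z+I)^{-1}\mathbf r_h+\sum_{x=1}^d h(x)^2.\tag{6}$$

Both stages use the whole sample, as in the kernel estimator of Dikkala et al. (2020). Write $\Pi_iw=(f(X_i),g(Z_i))$ for $w=(f,g)\in\mathbb R^{2d}$. Then $\hat h$ is the first component of the solution of

$$\Big(I+\sum_i\Pi_i^\top J\Pi_i\Big)\hat w=\sum_i\Pi_i^\top J\mathbf y_i.\tag{7}$$

Indeed, eliminating the second component gives the first-order condition of (6).

**Tournament.** For general spaces, let $\mathcal W$ be a finite set of pairs. In the manner of Birgé (1983), we compare its elements two at a time:

$$T(w,w')=\frac1N\sum_i\Big\langle J\Big(\Pi_i\frac{w+w'}2-\mathbf y_i\Big),\Pi_i(w-w')\Big\rangle,\qquad \hat w\in\arg\min_{w\in\mathcal W}\max_{w'\in\mathcal W}T(w,w').\tag{8}$$

Again $\hat h$ is the first component of $\hat w$.

## 4 Analysis of the Target and the Minimax Risk

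### 4.1 Tails of the target

For $\theta\in[0,1]$ let

$$M(\theta)=\sup_{x\ge0}\frac{\sinh(\theta x)}{\cosh x}.$$

This function is convex, lower semicontinuous, and positive on $(0,1]$, with $M(0)=0$ and $M(1)=1$. It is therefore continuous and strictly increasing. For $\gamma>2$, define $\theta_\gamma\in(0,1)$ and $p_\gamma>2$ by

$$\sqrt{\gamma-1}\,M(\theta_\gamma)=1,\qquad \theta_\gamma=1-2/p_\gamma.$$

**Theorem 1.** Let $P$ be any law with $|Y|\le1$, and let $U=\max(|h_\gamma(X)|,|u_\gamma(Z)|)$.

- (i) If $0<\gamma<2$, then $U\le C$ almost surely.
- (ii) If $\gamma=2$, then $\|U\|_p\le16p/\log p$ for every $p>2$.
- (iii) If $\gamma>2$, then $\mathbb E[U^2\mathbf 1\{U>L\}]\le CL^{2-p_\gamma}$ for every $L>0$.

Moreover, for every $\gamma>2$ there is a law with $Y\in\{0,1\}$ and $\mathbb E|h_\gamma(X)|^{p_\gamma}=\infty$.

Thus for $\gamma>2$ the moments guaranteed to be finite are exactly those of order below $p_\gamma$. For $\delta\in(0,1]$, put $\ell=e+\log(1/\delta)$ and

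$$\Lambda_\gamma(\delta)=\begin{cases}1,&0<\gamma<2,\\ \ell/\log\ell,&\gamma=2,\\ \delta^{-1/p_\gamma},&\gamma>2,\end{cases}\qquad\quad \rho_\gamma(\delta)=\delta\,\Lambda_\gamma(\delta)^2.$$

Up to constants, $\Lambda_\gamma(\delta)$ is the largest size the target can have on an event of probability $\delta$. For $\gamma>2$ we have $\rho_\gamma(\delta)=\delta^{\theta_\gamma}$.

### 4.2 Minimax rates

We consider two classes of laws with $|Y|\le1$. Neither refers to $\gamma$.

**Condition A** (class $\mathcal C_d$). Both $X$ and $Z$ take values in $\{1,\dots,d\}$.

**Condition B** (class $\mathcal S_{\alpha,r,B}$). The pair $(X,Z)$ has a density $f$ on $[0,1]^r\times[0,1]^r$. Both $f(x,z)$ and $f(x,z)\,\mathbb E[Y\mid X=x,Z=z]$ have Hölder $C^\alpha$ norm at most $B$.

**Theorem 2.** Let $\gamma>0$ and $N\ge2$.

- (i) There is a constant $C_\gamma$ such that, whenever $C_\gamma\log N\le d\le N$,
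$$\mathcal R_N^\gamma(\mathcal C_d)\asymp\rho_\gamma(d/N).$$
The upper bound holds for all $d\le N$ and is attained by unsplit KAR.
- (ii) For every $\alpha>0$ and $r\ge1$ there is $B_0$, independent of $\gamma$, such that for $B\ge B_0$,
$$\mathcal R_N^\gamma(\mathcal S_{\alpha,r,B})\asymp\rho_\gamma\big(N^{-\alpha/(\alpha+r)}\big).$$
The upper bound is attained by a tournament.

In both cases the argument of $\rho_\gamma$ is the minimax rate at $\gamma=1$. In (ii) it differs from the familiar $N^{-2\alpha/(2\alpha+r)}$ because densities may vanish. For $\gamma>2$, no amount of smoothness in Condition B gives a rate faster than $N^{-\theta_\gamma}$.

| $\gamma$ | 2.9 | 5 | 9 | 10 | 100 |
|---|---|---|---|---|---|
| $p_\gamma$ | 14.5 | 6 | 4 | 3.8 | 2.4 |
| $\theta_\gamma$ | 0.86 | 2/3 | 1/2 | 0.47 | 0.15 |

The entries at $5$ and $9$ are exact, since $M(2/3)=\max_v 2v/(1+4v^2)=1/2$ and $M(1/2)=\max_v v/(1+2v^2)=8^{-1/2}$. The others are rounded. As $\theta\to0$ we have $M(\theta)\sim\theta\max_x x/\cosh x$, so $\theta_\gamma\sqrt\gamma\to1.508\ldots$ as $\gamma\to\infty$.

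**Remark 1.** The lower bound uses a chain that alternates between values of $X$ and values of $Z$. At each step the solution of (4) grows in size by a factor $t$, while the probability shrinks by a factor $t^{p_\gamma}$. At the end of the chain we attach many rare values of $X$, with total probability of order $\delta$. The target there has size $\delta^{-1/p_\gamma}$, and the sample cannot determine it. Only $O(\log N)$ anchor levels are needed.

## 5 Examples

### 5.1 Smooth projections

The obstruction persists under the strongest first-stage assumptions of Shi and Xu.

**Proposition 1.** For every $\gamma>2$ there are bounded kernels on countable spaces and a class $\mathcal P$ with the following properties.

- (i) Conditions 1 and 2 of Shi and Xu (2022) hold throughout $\mathcal P$, with $c_1=c_2=2$ and common constants.
- (ii) The functions $\mathbb E[Y\mid X]$ and $\mathbb E[Y\mid Z]$ are the same for all laws in $\mathcal P$.
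- (iii) $\mathcal R_N^\gamma(\mathcal P)\ge cN^{-\theta_\gamma}$ for all $N$.

On this class least squares needs no data at all. Yet no estimator can guarantee an anchor rate with a positive exponent that is independent of $\gamma$ under (i) and (ii) alone. This is consistent with the theorem of Shi and Xu, because the targets in $\mathcal P$ are not uniformly bounded.

### 5.2 A Gaussian design

The threshold also appears in a familiar model. Let $W,V$ be independent standard normal variables with distribution function $\Phi$, and let

$$X=\Phi\big((W+V)/\sqrt2\big),\qquad Z=\Phi(W)-\tfrac12,\qquad Y=f_0(X)-Z/4,$$

where $f_0$ is bounded. This is the main simulation design of Shi and Xu, with the Gaussian confounder removed so that $Y$ is bounded, as their Condition 2 requires.

**Proposition 2.** In this design $h_\gamma$ is bounded for $0<\gamma<2$ and essentially unbounded for every $\gamma>2$. In the latter case it belongs to no RKHS with a bounded kernel.

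Their main simulation uses the critical value $\gamma=2$.

## 6 Conclusion

In both models, nonlinear anchor regression has the least squares rate exactly when $\gamma<2$. Above this threshold the rate is raised to the power $\theta_\gamma$, and no estimator avoids the loss. The cause is a heavy tail of the target, which source conditions exclude by assumption.

Our constants are not uniform in $\gamma$, and we do not treat $\gamma=0$. The tournament is not computationally efficient, and it would be useful to attain Theorem 2(ii) with an estimator that is.

---

# Supplementary Material

## A Proofs and derivations

### A.1 Proof of the bounds in Theorem 1

Fix $p>2$ and $L>0$. Put $\theta=1-2/p$ and $\chi(v)=\min(|v|,L)^{p-2}$. The following two-point inequality gains a factor beyond the truncation level. This gain will give the critical case.

**Lemma A1.** For real $v_1,v_2$, let $\lambda=\max(1,|v_1|/L,|v_2|/L)$. Then

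$$|v_1v_2|\,|\chi(v_1)-\chi(v_2)|\le\lambda^{-\theta}M(\theta)\big(v_1^2\chi(v_1)+v_2^2\chi(v_2)\big).$$

*Proof.* By symmetry assume $v_1\ge v_2\ge0$. The left side vanishes unless $0<v_2<L$. In that case define $b,x\ge0$ by

$$e^{2b}=\frac{\chi(v_1)}{\chi(v_2)},\qquad e^{2x}=\frac{v_1^2\chi(v_1)}{v_2^2\chi(v_2)}.$$

The left side divided by $v_1^2\chi(v_1)+v_2^2\chi(v_2)$ equals $\sinh b/\cosh x$. Since $v_1/v_2=\lambda e^{2b/(p-2)}$, we have $x=b/\theta+\log\lambda$. Hence

$$\sinh b=\sinh(\theta x-\theta\log\lambda)\le\lambda^{-\theta}\sinh(\theta x).\qquad\square$$

*Proof of (i).* The right side of (2) defines a contraction of $L^\infty$ with constant $|\kappa|<1$. Its fixed point is $h_\gamma$, so $\|h_\gamma\|_\infty\le(1+|\kappa|)/(1-|\kappa|)$. Equation (4) then bounds $u_\gamma$. $\square$

Now let $\gamma\ge2$, and abbreviate $h=h_\gamma(X)$ and $u=u_\gamma(Z)$. Since $\chi$ is bounded, we may use the pair $(h\chi(h),u\chi(u))$ in (5). This gives

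$$\mathbb E\big[h^2\chi(h)+u^2\chi(u)-s\,hu\,(\chi(h)-\chi(u))\big]=\mathbb E\big[Y(h\chi(h)+s\,u\chi(u))\big].$$

If $sM(\theta)\le1$, Lemma A1 yields

$$\mathbb E\Big[\big(1-sM(\theta)\max(1,U/L)^{-\theta}\big)U^2\chi(U)\Big]\le(1+s)\,\mathbb E[U\chi(U)].\tag{A1}$$

Suppose that $sM(\theta)<1$, and put $K=2(1+s)/(1-sM(\theta))$. Considering $U\ge K$ and $U<K$ separately shows that $U\chi(U)\le U^2\chi(U)/K+K^{p-1}$. Inserting this in (A1) gives $\mathbb E[U^2\chi(U)]\le K^p$. Letting $L\to\infty$, we obtain

$$\|U\|_p\le\frac{2(1+s)}{1-sM(1-2/p)}.\tag{A2}$$

*Proof of (ii).* Here $s=1$, and

$$\frac{\sinh(\theta x)}{\cosh x}\le\frac{e^{-2x/p}}{1+e^{-2x}}.$$

For $x\ge\frac14\log p$ this is at most $e^{-(\log p)/(2p)}$. For smaller $x$ it is at most $(1+p^{-1/2})^{-1}$. Both quantities are at most $1-(\log p)/(4p)$, so (A2) gives the claim. $\square$

*Proof of (iii).* Take $p=p_\gamma$ in (A1). The integrand on the left is nonnegative, so

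$$(1-2^{-\theta})L^{p-2}\,\mathbb E[U^2\mathbf 1\{U>2L\}]\le(1+s)\,\mathbb E[U^{p-1}].$$

The right side is bounded by a constant, by (A2) applied with an exponent strictly between $\max(2,p_\gamma-1)$ and $p_\gamma$. $\square$

The law with an infinite critical moment is constructed in Section A.3.

### A.2 Proof of the upper bounds in Theorem 2

Let $w^L=(h^L,u^L)$ be $w_\gamma$ with each component clipped to $[-L,L]$.

**Lemma A2.** There is $C\ge1$ such that, for $\delta\in(0,1]$ and $L=C\Lambda_\gamma(\delta)$, we have $\|w^L-w_\gamma\|^2\le2\delta L^2$.

*Proof.* It suffices to show $\mathbb E[U^2\mathbf 1\{U>L\}]\le\delta L^2$. For $\gamma\ne2$ this is immediate from Theorem 1. For $\gamma=2$, take $p=\ell$ and $L=16e\,\ell/\log\ell$. The expectation is then at most $L^2(\|U\|_p/L)^p\le L^2e^{-\ell}\le\delta L^2$. $\square$

Let $\delta=d/N$ in part (i) and $\delta=N^{-\alpha/(\alpha+r)}$ in part (ii), and take $L$ from Lemma A2. By (3), it suffices to prove $\mathbb E\|\hat w-w_\gamma\|^2\le C\delta L^2$.

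*Proof for part (i).* We adapt the leave-one-out analysis of ridge regression (Mourtada and Rosasco, 2022) to the nonsymmetric system (7). Take $n=N+1$ observations. Let $A$ be the matrix in (7) for these observations, and let $\tilde w$ be the solution. Put

$$G=I+\sum_i\Pi_i^\top\Pi_i,\qquad v=\tilde w-w^L,\qquad \varepsilon_i=J(\Pi_iw^L-\mathbf y_i).$$

The matrix $G$ is diagonal with entries $1+n_x$ and $1+n'_z$, where $n_x$ and $n'_z$ count occurrences of $X=x$ and $Z=z$. We have $|\varepsilon_i|\le CL$ and

$$Av=\zeta:=-w^L-\sum_i\Pi_i^\top\varepsilon_i.$$

The symmetric part of $A$ dominates $aG$. Therefore

$$\|G^{1/2}A^{-1}G^{1/2}\|_{\rm op}\le1/a,\tag{A3}$$

and $v^\top Gv\le a^{-2}\zeta^\top G^{-1}\zeta$.

Let $b(x)=\mathbb E[\varepsilon_{i,1}\mid X_i=x]$. By (5), $\|b\|\le(1+s)\|w^L-w_\gamma\|$. Given $X_1,\dots,X_n$, the sum $\sum_{i:X_i=x}\varepsilon_{i,1}$ has mean $n_xb(x)$ and variance at most $CL^2n_x$. Hence

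$$\mathbb E\sum_x\frac{\big(\sum_{i:X_i=x}\varepsilon_{i,1}\big)^2}{1+n_x}\le n\|b\|^2+CdL^2\le C'dL^2.$$

Conditioning on $Z_1,\dots,Z_n$ gives the same bound for the other $d$ coordinates. The squared Euclidean norm of $w^L$ is at most $2dL^2$. Thus $\mathbb E[v^\top Gv]\le CdL^2$.

Let $A_{(i)},G_{(i)},v_{(i)}$ be the same objects with observation $i$ omitted. Subtracting the two linear systems gives

$$A_{(i)}(v_{(i)}-v)=\Pi_i^\top(\varepsilon_i+J\Pi_iv).$$

Put $\lambda_i=\|\Pi_iG_{(i)}^{-1}\Pi_i^\top\|_{\rm op}=\max(1/n_{X_i},1/n'_{Z_i})$. Then $\lambda_i\le1$ and $\sum_i\lambda_i\le2d$. By (A3) for the reduced sample,

$$|\Pi_i(v_{(i)}-v)|\le C\lambda_i(L+|\Pi_iv|).$$

It follows that $\sum_i|\Pi_iv_{(i)}|^2\le C(v^\top Gv+dL^2)$. Finally, $v_{(i)}$ is independent of observation $i$ and has the law of $\hat w-w^L$. Therefore

$$\mathbb E\|\hat w-w^L\|^2=\frac1n\sum_i\mathbb E|\Pi_iv_{(i)}|^2\le C\delta L^2.$$

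Lemma A2 completes the proof. $\square$

Part (ii) uses an oracle inequality.

**Lemma A3.** If all components of the pairs in $\mathcal W$ are bounded by $L'\ge1$, then the estimator (8) satisfies

$$\mathbb E\|\hat w-w_\gamma\|^2\le C\Big(\min_{w\in\mathcal W}\|w-w_\gamma\|^2+L'^2\,\frac{1+\log|\mathcal W|}N\Big).$$

*Proof.* Let $w^\circ$ attain the minimum, and write $v=w-w^\circ$. By (5),

$$\mathbb E\,T(w,w^\circ)=\mathbb E\langle J(v/2+w^\circ-w_\gamma),v\rangle\ge\tfrac a4\|v\|^2-C\|w^\circ-w_\gamma\|^2.$$

Each summand of $T(w,w^\circ)$ is bounded by $CL'^2$ and has variance at most $CL'^2\|v\|^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-x}$, every $w\in\mathcal W$ satisfies

$$T(w,w^\circ)\ge\tfrac a8\|w-w^\circ\|^2-\Delta_x,\qquad \Delta_x=C\Big(\|w^\circ-w_\gamma\|^2+L'^2\,\frac{x+\log|\mathcal W|}N\Big).$$

Since $T$ is antisymmetric, on this event $\max_{w'}T(w^\circ,w')\le\Delta_x$. The definition of $\hat w$ then gives $T(\hat w,w^\circ)\le\Delta_x$, so $\|\hat w-w^\circ\|^2\le16\Delta_x/a$. Integrating over $x$ proves the lemma. $\square$

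*Proof for part (ii).* The ball of radius $B$ in $C^\alpha([0,1]^r)$ has a $\delta$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\le C\delta^{-r/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Our choice of $\delta$ gives $\delta^{-r/\alpha}=N\delta$.

Let $\mathcal F$ consist of the ratios $\tilde g/\tilde f$ with $\tilde g,\tilde f\in\mathcal N$, clipped to $[-1,1]$ and set to zero where $\tilde f\le0$. Put $L'=(1+s)(1+L)$ and $\mathcal W=L'\mathcal F\times L'\mathcal F$.

Define $\bar h=\mathbb E[Y+\sigma s\,u^L(Z)\mid X]$ and $\bar u=s\,\mathbb E[Y-h^L(X)\mid Z]$. By (4) and Lemma A2,

$$\|(\bar h,\bar u)-w_\gamma\|^2\le2s^2\delta L^2.$$

Write $\bar h/L'=g/f_X$, where $f_X$ is the density of $X$. Then $|g|\le f_X$. Integrating over $z$ in Condition B shows that $g$ and $f_X$ lie in the Hölder ball above. Choose net points $\tilde g,\tilde f$ within $\delta$ of them, and let $F\in\mathcal F$ be their clipped ratio.

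Where $f_X\ge2\delta$, we have $|F-g/f_X|\le4\delta/f_X$. Elsewhere the difference is at most $2$. In both cases $f_X|F-g/f_X|^2\le8\delta$, so $\|L'F-\bar h\|^2\le8\delta L'^2$. The same argument applies to $\bar u$. Lemma A3 now gives $\mathbb E\|\hat w-w_\gamma\|^2\le C\delta L^2$. $\square$

### A.3 Proof of the lower bounds

We use the following form of Assouad's argument.

**Lemma A4.** Let $P_\tau$, $\tau\in\{\pm1\}^D$, be laws, and let $\mu\le1/(2N)$. Suppose there are measures $\pi_1,\dots,\pi_D$ of mass $\mu$, carried by disjoint sets, such that the law of $X$ under every $P_\tau$ is at least $\sum_i\pi_i$. Suppose that flipping $\tau_i$ changes the law by at most $\mu$ in total variation, and changes the target by at least $\Delta$ in absolute value, $\pi_i$-almost everywhere. Then

$$\mathcal R_N^\gamma(\{P_\tau\})\ge\min(1,\gamma)\,D\mu\Delta^2/8.$$

*Proof.* If $\tau,\tau'$ differ only at $i$, their sample laws are within $N\mu\le1/2$ in total variation. At $\pi_i$-almost every point, the two mean squared errors of any estimator therefore sum to at least $(\Delta^2/2)(1-1/2)$. Integrate against $\pi_i$, sum over $i$, average over $\tau$, and apply (3). $\square$

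**Lemma A5.** Let $g\in L^2(P_Z)$ and $h(X)=\mathbb E[g(Z)\mid X]$. If

$$\gamma Y=g(Z)+\kappa\,\mathbb E[h(X)\mid Z],\tag{A4}$$

then $h_\gamma=h$.

*Proof.* The outcome is a function of $Z$, so $Y+\kappa\,\mathbb E[Y-h(X)\mid Z]=g(Z)$. Thus (2) holds. $\square$

Fix an integer $1\le D\le N$. We construct discrete laws whose minimax risk is at least $c\,\rho_\gamma(D/N)$, and then embed them in the two classes. Throughout, $\epsilon>0$ is a sufficiently small constant. All unassigned probability goes to an isolated atom $(X,Y,Z)=(\circ,0,\circ)$, which will have mass at least $1/2$.

**A bound valid for every $\gamma$.** For $i\le D$, give mass $\mu=\epsilon/N$ to $(X,Y,Z)=((i,+1),\tau_i,*)$. The outcome is a function of $X$, so $h_\gamma(X)=Y$. Lemma A4 gives the bound $cD/N$. This settles $\gamma<2$, and also all $\gamma$ when $N/D<16$.

**The chain.** Given $q>1$, $\eta>0$ and an integer $k\ge1$, put $\mu=\epsilon\eta q^{-2k}/D$. Assign the following probabilities.

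| $X$ | $Z$ | probability | range |
|---|---|---|---|
| $j$ | $j-1$ | $\epsilon q^{2-2j}$ | $1\le j\le k$ |
| $j$ | $j$ | $\epsilon q^{1-2j}$ | $1\le j\le k$ |
| $(i,+1)$ and $(i,-1)$ | $k$ | $\mu$ each | $1\le i\le D$ |
| $(i,\tau_i)$ | $*$ | $\mu$ | $1\le i\le D$ |

The total is at most $\epsilon(q/(q-1)+3\eta)$. We choose $g(0),\dots,g(k)$ below, and always set $g(\circ)=0$ and $g(*)=-\kappa g(k)/(\gamma+1)$. Define $Y$ by (A4). By Lemma A5, the target is

$$h(j)=\frac{q\,g(j-1)+g(j)}{q+1},\qquad h(i,-\tau_i)=g(k),\qquad h(i,\tau_i)=\frac{g(k)}{\gamma+1}.\tag{A5}$$

It follows that $Y=0$ when $Z\in\{*,\circ\}$, and that $Y$ is the same function of $Z$ for every $\tau$. Flipping $\tau_i$ moves mass $\mu$, and changes $h(i,+1)$ by at least $|g(k)|/2$ when $\gamma\ge2$. Provided $|Y|\le1$ and $\mu\le1/(2N)$, Lemma A4 gives the lower bound

$$c\,\eta\,q^{-2k}g(k)^2.\tag{A6}$$

**The case $\gamma>2$.** Since $\theta_\gamma<1$, the supremum defining $M(\theta_\gamma)$ is attained at some $x_0>0$. Put $q=e^{2x_0}$ and $t=q^{1/p_\gamma}>1$. The identity $s\sinh(\theta_\gamma x_0)=\cosh x_0$ becomes

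$$\frac{q-t^2}{q+1}=\frac ts.$$

In particular $t<s$. Set

$$g(j)=\frac{\gamma}{1+st}\,(-t^2)^j.$$

By (A5), $h(j)=(t/s)g(j-1)=-g(j)/(st)$. We now compute $Y$ at each remaining anchor value.

- At $Z=0$, we have $\gamma Y=g(0)+s^2h(1)=(1+st)g(0)$, so $Y=1$.
- At $Z=j$ with $1\le j<k$,
$$\mathbb E[h(X)\mid Z=j]=\frac{q\,h(j)+h(j+1)}{q+1}=\frac ts\,h(j)=-\frac{g(j)}{s^2},$$
so $Y=0$.
- At $Z=k$,
$$\frac{\mathbb E[h(X)\mid Z=k]}{g(k)}=\frac{-q/(st)+\eta(\gamma+2)/(\gamma+1)}{q+2\eta}.$$
This ratio equals $-1/(st)<-1/s^2$ at $\eta=0$ and is positive for large $\eta$. Choose $\eta>0$, depending only on $\gamma$, so that it equals $-1/s^2$. Then $Y=0$.

Thus $Y=\mathbf 1\{Z=0\}$. Let $k\ge1$ be least with $q^{-2k}\le D/N$. Then $q^{-2k}\asymp D/N$, and $\mu\le1/(2N)$ for small $\epsilon$. Also $|g(k)|\asymp(N/D)^{1/p_\gamma}$. Hence (A6) is of order $(D/N)^{\theta_\gamma}$.

*The last assertion of Theorem 1.* Take $k=\infty$ and omit the last two rows of the table. Since $q=t^{p_\gamma}>t^2$, the function $g$ is square-integrable. Lemma A5 still applies, with $Y=\mathbf 1\{Z=0\}$. The terms $P(X=j)|h(j)|^{p_\gamma}$ are positive and do not depend on $j$, so their sum diverges.

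**The case $\gamma=2$.** Assume $N/D\ge16$. Let $k\ge2$ be the largest integer with $k^{2k}\le N/D$, so that $k\asymp\Lambda_2(D/N)$. Set

$$q=(N/D)^{1/(2k)}\ge k,\qquad\eta=1,\qquad g(j)=(-1)^jj/4.$$

Then $\mu=\epsilon/N$ and $|g|\le k/4$. Let $Z'$ be a conditionally independent copy of $Z$ given $X$. Equation (A4) reads $2Y=g(Z)+\mathbb E[g(Z')\mid Z]$. For $1\le j\le k$,

$$P(Z'=j-1\mid Z=j)\ge\frac q{q+2}\cdot\frac q{q+1}\ge1-\frac3q.$$

So at $Z=j$,

$$|2Y|\le|g(j)+g(j-1)|+\frac3q\cdot\frac k2\le\frac74.$$

At $Z=0$ we have $|2Y|\le1/4$. Thus $|Y|\le1$, and (A6) is of order $(D/N)k^2\asymp\rho_2(D/N)$.

*Proof of the lower bound in Theorem 2(i).* Take $D=\lfloor d/4\rfloor$. The constructions use at most $k+2D+1$ values of $X$ and $k+3$ values of $Z$, with $k\le C\log N$. For $C_\gamma$ large enough they lie in $\mathcal C_d$ after relabelling. Finally, $\rho_\gamma(D/N)\asymp\rho_\gamma(d/N)$. $\square$

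*Proof of the lower bound in Theorem 2(ii).* Take $D=\lfloor N^{r/(\alpha+r)}\rfloor$. In each copy of $[0,1]^r$, assign disjoint cubes to the labels, with the following side lengths:

- $c_r$ for $X=\circ$ and for $Z\in\{\circ,k,*\}$;
- $c_r(j+1)^{-2}$ for $X=j$, and for $Z=j<k$;
- $c_rD^{-1/r}$ for each $X=(i,\pm1)$.

These cubes fit when $c_r$ is small enough, depending only on $r$. Fix a $C^\infty$ probability density supported inside the unit cube. Independently replace each of the two labels by a draw from this density, rescaled to the label's cube.

Functions that are constant on the cubes still solve (4), so the target keeps its values. Total variation distances do not increase. Lemma A4 therefore gives the same lower bounds, which are of order $\rho_\gamma(N^{-\alpha/(\alpha+r)})$.

It remains to check Condition B. A rescaled density on a cube of side $b\le1$ has $C^\alpha$ norm at most $Cb^{-r-\alpha}$. The isolated atom thus contributes at most some $B_1(\alpha,r)$. The first two rows of the table contribute at most

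$$C\epsilon\sum_{j\ge1}q^{2-2j}(j+1)^{4(r+\alpha)}\le C'\epsilon,$$

because $q$ is bounded away from $1$. The labels $(i,\pm1)$ have disjoint cubes, and each meets at most two anchor cubes, both of fixed size. Together they contribute at most $C\mu D^{1+\alpha/r}\le C'\epsilon$.

The same bounds hold for $f\,\mathbb E[Y\mid X,Z]$, which multiplies each term by a number in $[-1,1]$. Take $B_0=B_1+1$ and $\epsilon$ small enough. $\square$

### A.4 Proof of Proposition 1

Let $\mathcal P$ consist of the chains constructed for $\gamma>2$, with $D=1$ and all $k$ and $\tau$. Section A.3 gives (iii). For (ii), note that $\mathbb E[Y\mid Z]=\mathbf 1\{Z=0\}$ and $\mathbb E[Y\mid X]=\frac q{q+1}\mathbf 1\{X=1\}$.

Relabel the values $\circ,(1,+1),(1,-1)$ of $X$ as $0,k+1,k+2$. Use the kernels

$$k_X(x,x')=q^{-4x}\mathbf 1\{x=x'\},\qquad k_Z(z,z')=\mathbf 1\{z=z'\}.$$

The discrete spaces are Polish, the kernels are bounded, continuous and characteristic, and $Y$ is bounded. What remains of the two conditions is the following requirement. Each conditional mean operator must be a Hilbert–Schmidt operator of uniformly bounded norm, composed with the square root of the covariance operator on $\mathcal H_Z$.

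That covariance operator is diagonal with entries $P(Z=z)$. The two squared Hilbert–Schmidt norms are therefore

$$\sum_z\frac{\|\mathbb E[\psi(X)\mid Z=z]\|_{\mathcal H_X}^2}{P(Z=z)}\qquad\text{and}\qquad\sum_z\frac{\mathbb E[Y\mid Z=z]^2}{P(Z=z)},$$

with sums over the support. The second equals $1/\epsilon$. In the first, $Z=j$ implies $X\ge j$, and $P(Z=j)\ge\epsilon q^{-2j}$. So the $j$th term is at most $q^{-2j}/\epsilon$. The terms for $*$ and $\circ$ are at most $1/(\epsilon\eta)$ and $2$. The sum is bounded uniformly in $k$ and $\tau$. $\square$

### A.5 Proof of Proposition 2

The case $\gamma<2$ is Theorem 1(i), after rescaling $Y$. Let $\gamma>2$. The target is linear in $Y$, and the outcome $f_0(X)$ has target $f_0$. It therefore suffices to treat $Y=Z$.

Put $y=\Phi-\frac12$ and $H=h_\gamma\circ\Phi$. For $0<\varrho<1$, let $T_\varrho F(x)=\mathbb E F(\varrho x+\sqrt{1-\varrho^2}\,V)$. Equation (2) becomes

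$$H+\kappa\,T_{1/2}H=\gamma\,T_{1/\sqrt2}\,y\quad\text{almost everywhere}.\tag{A7}$$

We test this equation against an $L^1$ eigenfunction of the adjoint Ornstein–Uhlenbeck semigroup, of the kind found by Davies and Simon (1986). Let $\lambda=(\log\kappa+i\pi)/\log2$. Then $\operatorname{Re}\lambda>0$ and $1+\kappa2^{-\lambda}=0$. Define $\nu$ by

$$\hat\nu(\xi)=\int e^{i\xi x}\nu(x)\,dx=\operatorname{sgn}(\xi)\,|\xi|^\lambda e^{-\xi^2/2}.$$

The function $\hat\nu$ is integrable and absolutely continuous, and its derivative lies in $L^b(\mathbb R)$ for some $b\in(1,2]$. Hence $\nu$ is bounded, and $x\nu(x)\in L^{b/(b-1)}(\mathbb R)$ by the Hausdorff–Young inequality. Hölder's inequality gives

$$\int\log(2+|x|)\,|\nu(x)|\,dx<\infty.\tag{A8}$$

Since $\hat\nu(\varrho\xi)e^{-(1-\varrho^2)\xi^2/2}=\varrho^\lambda\hat\nu(\xi)$, every bounded $F$ satisfies $\int(T_\varrho F)\nu=\varrho^\lambda\int F\nu$. If $H$ were essentially bounded, integrating (A7) against $\nu$ would give $\int y\nu=0$.

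On the other hand,

$$y(x)=\frac1\pi\int_0^\infty\frac{\sin(\xi x)}\xi\,e^{-\xi^2/2}\,d\xi.$$

The integral of the absolute value of this integrand is $O(\log(2+|x|))$, so (A8) justifies Fubini's theorem. We obtain

$$\int y\nu=-\frac i\pi\int_0^\infty\xi^{\lambda-1}e^{-\xi^2}\,d\xi=-\frac i{2\pi}\,\Gamma(\lambda/2)\ne0.$$

Thus $h_\gamma$ is essentially unbounded. Every function in an RKHS with a bounded kernel is bounded, which proves the last claim. $\square$
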